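\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\renewcommand{\labelenumi}{(\roman{enumi})}
\def\e{\varepsilon}
\def\R{\mathbb R}
\def\Z{\mathbb Z}
\def\C{\mathbb C}
\def\G{\mathbb G}
\def\La{\Lambda}
\def\Lip{\operatorname{Lip}}
\def\Re{\operatorname{Re}}
\def\one{\mathbf 1}

\title{On stable sampling below the Nyquist rate:\\ the exact price of a small adjustment of the signal}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how stably a finite-energy signal can be recovered from sparse samples if it may first be adjusted, by a time-invariant rule, by at most $\e$ times its norm. For signals on $\R^d$ or $\Z^d$ with spectrum in a fixed bounded set, we construct a nonlinear Lipschitz adjustment that keeps the spectrum in this set. After this one adjustment, every separated set of positive lower Beurling density, however small, determines the original signal with a Lipschitz estimate. If such a set is not already a sampling set, the best noise amplification has exact order $\e^{-2}$ as $\e\to0$. For square-summable sequences observed at every $m$th point, $m\ge2$, it equals $(2\sqrt{m-1}+o(1))\e^{-2}$. The coefficient becomes $m$ for independent gaps distributed uniformly on $\{1,\dots,m\}$. It drops to at most $\sqrt{m-1}$ when a suitable periodic set of arbitrarily small density is added to the equidistant samples. No adjustment with fading memory can create a new sampling set.
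\end{abstract}

\section{Introduction}

This paper is about the robustness of recovery from samples taken below the Nyquist rate. Landau \cite{La67} proved that a set from which all signals with spectrum in a bounded set $S\subset\R^d$ can be stably recovered has lower density at least $|S|/(2\pi)^d$. Uniqueness alone can hold at much lower densities, for suitable spectra and non-equidistant points \cite{La64,OU}.

Dokuchaev \cite{D16} proposed to keep the points equidistant and to change the signal slightly instead. Using a branching spectrum degeneracy, he described for each $m$ a dense class in $\ell_2$ whose members are determined by every $m$th term. Other observation sets are considered in \cite{D19}. The robustness obtained in \cite{D16,D19} concerns finitely many terms and comes without a rate. The construction in \cite{D16} also has a distinguished time origin, and its extension to two dimensions is listed there as an open problem.

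Lipschitz stability below the Nyquist rate is known for structured signals, such as unions of subspaces \cite{LD,Bl}. There is also a literature on sampling after a nonlinear operation. It covers memoryless distortions \cite{EM}, nonlinear perturbations of stable linear measurements \cite{ST}, and folding \cite{RS}. In these works either the signals are restricted or the nonlinearity is given. We have not found earlier results on the best stability attainable for all signals by an adjustment of prescribed size.

A dense class cannot satisfy a sampling inequality that fails on the whole space, because such an inequality passes to the closure. Stability therefore has to be weighed against the size of the adjustment. We look for a map $\Phi$ with the following properties:
\begin{enumerate}
\item $\|\Phi x-x\|\le\e\|x\|$ for every signal $x$;
\item $\Phi$ commutes with time shifts;
\item $x$ is recovered from the samples of $\Phi x$, and noise is amplified by a factor of at most $K$.
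\end{enumerate}
We show that one Lipschitz map $\Phi$ does this for all separated sets without arbitrarily large holes, in any dimension (Theorem \ref{T1}). Unless the set is already a sampling set, the best $K$ has order $\e^{-2}$ (Theorem \ref{T2}). For decimated sequences we find the exact coefficient $2\sqrt{m-1}$ (Theorem \ref{T3}), and we compare it with the best and the worst patterns (Theorem \ref{T4}).

The exponent $2$ has a simple origin. A unit signal that vanishes at the sampling points is seen only through its adjustment, which has size $\e$. This adjustment is itself a possible input, and as an input it may be changed only by $\e^2$.

Let us outline the construction. We split the signal into layers, each concentrated on a set of controlled measure. We remove the last layers, which carry little energy, and add a weak encoded copy of the whole signal. The copy consists of many delayed versions of the layers. The main difficulty is that one input may imitate the copy attached to another. We therefore let each signal select how widely its copy is spread, in a Lipschitz and time-invariant way. For any two signals, at least one of the two copies is then spread too widely to be cancelled by the retained layers of either.

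Several ingredients have precedents. Storing unobserved values in observed ones by a small change is the idea of \cite{D16}, and also of self-embedding in image processing \cite{FG}. Nonlinear maps that trade bandwidth for noise immunity go back to Shannon \cite{Sh}. Rotations whose angle varies slowly with the logarithm of the amplitude are classical near-isometries \cite{J}. Our separation of layers is a coherence argument as in \cite{DH}, using delays with distinct differences as in \cite{CSW}. A related sign that finite-energy signals have no dimension per unit time is given in \cite{Ts}. Finally, our maps are close to the identity but are not onto. This is possible because Brouwer's theorem fails for Lipschitz maps in infinite dimensions \cite{BS}. Where a fixed point theorem does apply, it rules out any gain (Theorem \ref{T5}).

\subsubsection*{Some definitions}

Let $\G=\R^d$ or $\G=\Z^d$, with Lebesgue or counting measure, and let $(T_af)(t)=f(t-a)$. Write $\Z^+=\{0,1,2,\dots\}$. Fix a bounded measurable set $S\subset\R^d$ of positive measure; for $\G=\Z^d$ assume $S\subset[-\pi,\pi)^d$. Let $H$ be the space of complex-valued $f\in L_2(\G)$ whose Fourier transform vanishes outside $S$, with the $L_2$ norm $\|\cdot\|$. Its elements are continuous functions. The choice $\G=\Z^d$, $S=[-\pi,\pi)^d$ gives $H=\ell_2(\Z^d)$.

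A nonempty set $\La\subset\G$ is \emph{separated} if the distances between its distinct points are bounded away from zero. For such a set, put
\[
\langle f,g\rangle_\La=\sum_{t\in\La}f(t)\overline{g(t)},\qquad
\|f\|_\La^2=\langle f,f\rangle_\La,\qquad
B(\La)=\sup_{f\in H,\ \|f\|=1}\|f\|_\La^2 .
\]
The number $B(\La)$ is finite; see (\ref{env}) below. We call $\La$ a \emph{sampling set} if $\|f\|\le{\rm const}\,\|f\|_\La$ on $H$, and a \emph{uniqueness set} if only $f=0$ vanishes on $\La$.

For an integer $N\ge1$, let $I_N=[0,N)^d\cap\G$, and put
\[
D_N(\La)=N^{-d}\min_{a\in\G}\#\big(\La\cap(a+I_N)\big),\qquad D(\La)=\sup_N D_N(\La).
\]
The number $D(\La)$ is the lower Beurling density. It vanishes exactly when $\La$ misses arbitrarily large cubes.

A map is \emph{time-invariant} if it commutes with all $T_a$, $a\in\G$. Its Lipschitz constant is denoted by $\Lip$.

\section{The main results}

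\begin{definition}
Let $0<\e<1$. An $\e$-filter is a continuous time-invariant map $\Phi:H\to H$, not necessarily linear, such that
\begin{equation}\label{near}
\|\Phi x-x\|\le\e\|x\|,\qquad x\in H.
\end{equation}
\end{definition}

\begin{definition}
Let $K(\Phi,\La)$ be the least $K$ such that
\[
\|x-y\|\le K\|\Phi x-\Phi y\|_\La,\qquad x,y\in H,
\]
and let $K(\Phi,\La)=\infty$ if there is no such $K$. Let $K_\e(\La)$ be the infimum of $K(\Phi,\La)$ over all $\e$-filters.
\end{definition}

\subsection*{Arbitrary sets of sampling points}

\begin{theorem}\label{T1}
For every $\kappa>1$, there are $\e$-filters $\Phi_\e$, $0<\e<1$, with $\sup_\e\Lip\Phi_\e<\infty$ and with the following property. For every separated set $\La$ with $D(\La)>0$, we have $K(\Phi_\e,\La)<\infty$ for all $\e$, and
\[
\limsup_{\e\to0}\e^2K(\Phi_\e,\La)\le\kappa\,\frac{\sqrt{B(\La)}}{D(\La)}.
\]
\end{theorem}

These filters depend neither on $\La$ nor on its density.

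\begin{theorem}\label{T2}
Let $\La$ be separated and let $0<\e<1$.
\begin{enumerate}
\item If $D(\La)=0$, then $K_\e(\La)=\infty$.
\item If $\La$ is not a sampling set, then $K_\e(\La)\ge(1-\e)B(\La)^{-1/2}\e^{-2}$.
\end{enumerate}
\end{theorem}

Thus a separated set falls into one of three cases. For a sampling set, $K_\e(\La)$ stays bounded, since the identity is an $\e$-filter. For a set with arbitrarily large holes, it is infinite. For every other set, it has exact order $\e^{-2}$.

\subsection*{Exact constants for sequences}

In this subsection, $H=\ell_2(\Z^d)$ and $\Gamma$ is a subgroup of $\Z^d$ of finite index $m\ge2$. The basic example is $\Gamma=m\Z\subset\Z$.

\begin{theorem}\label{T3}
We have
\[
\lim_{\e\to0}\e^2K_\e(\Gamma)=2\sqrt{m-1}.
\]
More precisely, the following holds.
\begin{enumerate}
\item If a map $\Phi$ satisfies (\ref{near}), then $K(\Phi,C)\ge2\sqrt{m-1}\,\e^{-2}$ for some coset $C$ of $\Gamma$. Neither continuity nor time invariance is needed here.
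\item For every $\kappa>2\sqrt{m-1}$, there are $\e$-filters $\Phi_\e$ with $\sup_\e\Lip\Phi_\e<\infty$ such that $K(\Phi_\e,\Gamma)\le\kappa\e^{-2}$ for all small $\e$.
\end{enumerate}
\end{theorem}

The same constant governs the formulation of \cite{D16}, where one chooses a class of sequences and recovers only the adjusted sequence.

\begin{corollary}\label{C1}
Let $K'_\e$ be the infimum of the numbers $K$ for which there is a shift-invariant set $U\subset\ell_2(\Z^d)$ such that
\begin{enumerate}
\item $\|u-v\|\le K\|u-v\|_\Gamma$ for all $u,v\in U$;
\item for every $x\in\ell_2(\Z^d)$, some $u\in U$ satisfies $\|u-x\|\le\e\|x\|$.
\end{enumerate}
Then $\e^2K'_\e\to2\sqrt{m-1}$ as $\e\to0$.
\end{corollary}

A set is \emph{periodic} if it is a union of cosets of a subgroup of finite index.

\begin{theorem}\label{T4}
\begin{enumerate}
\item If $\La\subset\Z^d$ and $D=D(\La)>0$, then
\[
\sqrt{1/D-1}\le\liminf_{\e\to0}\e^2K_\e(\La)\le\limsup_{\e\to0}\e^2K_\e(\La)\le1/D .
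\]
\item If $\La$ is periodic, contains $\Gamma$, and meets every coset of $\Gamma$, then
$\limsup_{\e\to0}\e^2K_\e(\La)\le\sqrt{m-1}$.
\item Let $d=1$ and $\La=\{t_k\}_{k\in\Z}$. Suppose that the gaps $t_{k+1}-t_k$ lie in $\{1,\dots,m\}$, and that every finite word in this alphabet occurs among consecutive gaps. Then $D(\La)=1/m$ and $\lim_{\e\to0}\e^2K_\e(\La)=m$.
\end{enumerate}
\end{theorem}

The sets in (ii) can have density arbitrarily close to $1/m$. The hypothesis of (iii) holds almost surely for independent uniform gaps. So at density $1/m$ the upper bound in (i) is attained, and the lower bound is approached. Equidistant sampling misses the lower bound by a factor of exactly two.

\subsection*{Noise, truncation, and memory}

\begin{corollary}\label{C2}
Let $\Phi$ be an $\e$-filter on $H$, let $\La$ be separated, and let $K=K(\Phi,\La)<\infty$. There is a $K$-Lipschitz map $\mathcal R:\ell_2(\La)\to H$ such that
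\[
\big\|\mathcal R\big(\one_V((\Phi x)|_\La+w)\big)-x\big\|\le K\big(\|w\|_V+\|\Phi x\|_{\La\setminus V}\big)
\]
for all signals $x\in H$, noises $w\in\ell_2(\La)$, and observation windows $V\subset\La$.
\end{corollary}

We say that $\Phi$ has \emph{fading memory} if $\Phi x_n\to\Phi x$ pointwise whenever $x_n\to x$ pointwise and $\sup_n\|x_n\|<\infty$. On $\ell_2(\Z)$, we call $\Phi$ \emph{causal} if $(\Phi x)(k)$ depends only on $x(j)$, $j\le k$.

\begin{theorem}\label{T5}
Let $\Phi$ be an $\e$-filter and let $\La$ be separated.
\begin{enumerate}
\item Suppose that $\Phi$ has fading memory. If $(\Phi x)|_\La$ determines $x$, then $\La$ is a uniqueness set. If $K(\Phi,\La)<\infty$, then $\La$ is a sampling set.
\item Suppose that $H=\ell_2(\Z)$, that $\Phi$ is causal, and that $\La\ne\Z$. Then $\Phi x$ vanishes on $\La$ for some $x\ne0$.
\end{enumerate}
\end{theorem}

\section{Applications to sparse sampling in continuous time}

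Let $\G=\R$ and $S=[-\Omega,\Omega]$, and let $\tau=\pi/\Omega$ be the Nyquist step. Theorem \ref{T1} gives one filter that keeps the band, commutes with all real shifts, and makes recovery stable from every arithmetic progression, whatever its step. For multiples of $\tau$ we can say more.

\begin{corollary}\label{C3}
For every integer $m\ge2$,
\[
2\sqrt{(m-1)\tau}\le\liminf_{\e\to0}\e^2K_\e(m\tau\Z)\le\limsup_{\e\to0}\e^2K_\e(m\tau\Z)\le m\sqrt\tau .
\]
In particular, $K_\e(2\tau\Z)\sim2\sqrt\tau\,\e^{-2}$. If filters are required to commute only with shifts by $\tau\Z$, then the limit equals $2\sqrt{(m-1)\tau}$ for every $m\ge2$.
\end{corollary}

\begin{remark}{\rm
These results agree with Landau's theorem. The sampling inequality holds on the set $\Phi(H)$, which is not a linear space. This set is closed, invariant under shifts, and bi-Lipschitz equivalent to $H$. It comes within relative distance $\e$ of every signal.}
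\end{remark}

\section{Proofs}

We use two standard theorems. Kirszbraun's theorem says that a Lipschitz map from a subset of a Hilbert space into a Hilbert space extends to the whole space with the same constant. The Schauder--Tychonoff theorem says that a continuous self-map of a nonempty compact convex subset of a Hausdorff locally convex space has a fixed point. Its finite-dimensional case is Brouwer's theorem.

For $f\in H$, let $f^\#(t)=\sup_{s\in t+I_1}|f(s)|$. Then $\|f^\#\|\le{\rm const}\,\|f\|$. On $\Z^d$ this is trivial. On $\R^d$ we have $f=f*\psi$ for a fixed Schwartz function $\psi$, so $f^\#\le|f|*\psi^\#$. Put $N_\La=\max_a\#(\La\cap(a+I_1))$. Since $|f(t)g(t)|\le\int_{t-I_1}f^\#g^\#$, we get
\begin{equation}\label{env}
\sum_{t\in\La}|f(t)g(t)|\le N_\La\int_{\La-I_1}f^\#g^\#\le N_\La\int_\G f^\#g^\# .
\end{equation}

Let $\Pi$ be the orthogonal projection of $L_2(\G)$ onto $H$. It is the convolution with the function $\phi\in H$ whose Fourier transform is $\one_S$. For $f\in H$, define
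\[
|f|_*=\inf\Big\{\|h\|_{L_1(\G)}:\ f=\int_\G h(a)\,T_a\phi\,da\Big\}\in[0,\infty].
\]
Then $|\Pi h|_*\le\|h\|_{L_1}$ for $h\in L_1\cap L_2$. A map $F$ is \emph{$*$-Lipschitz} if $|Fx-Fy|_*\le{\rm const}\,\|x-y\|$.

The upper bounds rest on three lemmas. The first one produces the layers.

\begin{lemma}\label{L1}
There are time-invariant maps $F_j,R_j$, $j\in\Z^+$, from the closed unit ball of $H$ into $H$ with the following properties. We have $R_0u=u$, and the maps $F_j$ and $u\mapsto u-R_ju$ are $*$-Lipschitz. With $Fu=(F_ju)_j\in\ell_2(\Z^+;H)$,
\begin{gather*}
\|R_ju\|^2=\sum_{l\ge j}\|F_lu\|^2,\qquad \|R_ju-R_jv\|\le2\|u-v\|,\\
\tfrac12\|u-v\|\le\|Fu-Fv\|\le2\|u-v\| .
\end{gather*}
\end{lemma}

{\em Proof of Lemma \ref{L1}.} Let $\theta>0$ and $0<\delta\le1$. Choose a smooth $\chi:[0,\infty)\to[0,1]$ that vanishes on some interval $[0,\theta']$ with $\theta'>0$, equals $1$ on $[\theta,\infty)$, and satisfies $|s\chi'(s)|\le\delta$. This is possible because $\int_0^\theta ds/s=\infty$.

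On $\C^2$, put $J(\zeta_1,\zeta_2)=(-\zeta_2,\zeta_1)$ and $k(\zeta)=\chi(|\zeta|)J\zeta$. The real derivative of $k$ differs from the skew operator $\chi(|\zeta|)J$ by an operator of norm at most $\delta$. Hence $k$ is $2$-Lipschitz, and
\[
\Re\langle k(\zeta),\zeta\rangle=0,\qquad
|\Re\langle k(\zeta)-k(\zeta'),\zeta-\zeta'\rangle|\le\delta|\zeta-\zeta'|^2 .
\]
Let $X$ be the time-$\pi/2$ map of the equation $\dot p=\Pi(k\circ p)$ in $H\oplus H$. It is time-invariant and preserves norms. It multiplies distances by factors between $e^{-\pi\delta/2}$ and $e^{\pi\delta/2}$. We need two more properties of $X$.

First, let $\|p\|,\|p'\|\le1$. Then $k\circ p-k\circ p'$ vanishes outside a set of measure at most $2/\theta'^2$, so its $L_1$ norm is at most $3\|p-p'\|/\theta'$. Integrating along the flow shows that both components of $p\mapsto Xp-p$ are $*$-Lipschitz on the unit ball.

Second, $Xp\to Jp$ as $\theta\to0$, for each fixed $p$. Indeed, $|e^{sJ}p|=|p|$ pointwise. So the curve $e^{sJ}p$ solves the equation up to an error of norm at most $\|p\one_{\{|p|<\theta\}}\|$, which tends to zero. Gronwall's inequality and $e^{\pi J/2}=J$ give the claim.

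Fix a dense sequence in the unit ball. Define inductively
\[
(R_{j+1}u,F_ju)=X_j(R_ju,0),
\]
where $X_j$ is the map above with $\delta=2^{-j-3}$. Since $J(f,0)=(0,f)$, we can choose $\theta$ so small that $\|R_{j+1}u\|\le2^{-j}$ at the first $j$ points of the dense sequence.

The map $u\mapsto(F_0u,\dots,F_{j-1}u,R_ju)$ preserves norms. It changes distances by a factor of at most $e^{\pi/8}<2$ in either direction. Thus the $R_j$ are $2$-Lipschitz and tend to zero on a dense set, hence everywhere. Letting $j\to\infty$ gives the displayed relations. The $*$-Lipschitz statements follow from the first property of $X_j$. $\Box$

\medskip
The second lemma selects the retained part $Qx$ and the message $Z(x)$ to be encoded. Let $\mathcal I=\Z^+\times\Z\times\Z^+$. We call the first coordinate of $i\in\mathcal I$ its \emph{level}. A \emph{gauge} is a Lipschitz function $\rho:H\to[0,\infty)$ with $\rho(0)=0$.

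\begin{lemma}\label{L2}
Let $0<\eta\le1/12$. There are time-invariant maps $Q:H\to H$ and $Z=(Z_i):H\to\ell_2(\mathcal I;H)$, and a shift-invariant function $n:H\to\Z^+$, all vanishing at $0$, with the following properties. Here $C_0$ is an absolute constant.
\begin{enumerate}
\item $\|Qx-x\|\le16\eta\|x\|$ and $\Lip Q\le C_0$. For each $k$ there is $L_k$ such that $|Qx-Qy|_*\le L_k\|x-y\|$ whenever $n(x),n(y)\le k$.
\item $\|Z(x)\|=1$ for $x\ne0$. For every gauge $\rho$, we have $\Lip(\rho Z)\le C_0\eta^{-1}\Lip\rho$, and each $\rho Z_i$ is $*$-Lipschitz.
\item Let $G_\rho(x,y)$ be the norm of the part of $\rho(x)Z(x)-\rho(y)Z(y)$ with levels at least $\max(n(x),n(y))$. Then $G_\rho(x,0)=\rho(x)$. If $\rho\ge A\|\cdot\|$ and $\|x\|\ge\|y\|$, then
\[
G_\rho(x,y)\ge\min\big(A\|x-y\|/40,\ \rho(y)\big).
\]
\end{enumerate}
\end{lemma}

{\em Proof of Lemma \ref{L2}.} Write nonzero vectors as $x=ru$ and $y=r'v$, with $\|u\|=\|v\|=1$ and $r\ge r'>0$. Since $\|x-y\|^2=(r-r')^2+rr'\|u-v\|^2$, we have
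\begin{equation}\label{polar}
r'\|u-v\|\le\|x-y\|,\qquad r'\log(r/r')\le\|x-y\|.
\end{equation}
Let $Y$ be a function of the pair $(u,\log r)$ with values in a normed space. Suppose that it is bounded by $c$ and is $c$-Lipschitz in each variable. Then (\ref{polar}) gives, for every gauge,
\begin{equation}\label{prod}
\Lip(\rho Y)\le3c\Lip\rho .
\end{equation}

{\em Selection weights.} For a unit vector $u$, put $b_j=\|F_ju\|$ and $t_j=\|R_ju\|$. The numbers $t_j$ decrease from $t_0=1$ to $0$. Let $[s]=\min(1,\max(0,s))$. For $0<\zeta\le1/3$, put
\[
\tilde a_j(u)=\min(b_j,\zeta)\,[t_j/\zeta-1]\,[4-t_{j+1}/\zeta].
\]
Let $j_1$ be the first index with $t_{j_1+1}\le3\zeta$, and let $j_2$ be the last with $t_{j_2}\ge2\zeta$. Both brackets equal $1$ for $j_1\le j\le j_2$. The sum of $b_j^2$ over this range is $t_{j_1}^2-t_{j_2+1}^2\ge5\zeta^2$. Hence $\|\tilde a(u)\|\ge\zeta$.

Given unit vectors $u,v$, let $j_0$ be the first index with $\min(t_{j_0+1}(u),t_{j_0+1}(v))<4\zeta$. By symmetry, assume $t_{j_0+1}(v)<4\zeta$. Both $\tilde a_j(u)$ and $\tilde a_j(v)$ vanish for $j<j_0$, and
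\[
\sum_{j\ge j_0}\min(b_j(v),\zeta)^2\le17\zeta^2 .
\]
The products of the two brackets at $u$ and at $v$ differ by at most $4\|u-v\|/\zeta$. Therefore
\[
\|\tilde a(u)-\tilde a(v)\|\le(2+4\sqrt{17})\|u-v\|\le19\|u-v\| .
\]
By (\ref{polar}), applied in $\ell_2(\Z^+)$, the nonnegative unit vector $a^\zeta=\tilde a/\|\tilde a\|$ is a $19/\zeta$-Lipschitz function of $u$. Also, $a^\zeta_j\ne0$ implies $t_j>\zeta$ and $t_{j+1}<4\zeta$.

Put $a=a^\eta$ and $\alpha=a^{4\eta}$. Let $n(x)$ be the first $j$ with $t_{j+1}(u)<4\eta$. Then
\begin{equation}\label{supp}
\alpha_j(u)=0\ \hbox{ for } j>n(x),\qquad a_j(u)=0\ \hbox{ for } j<n(x).
\end{equation}

{\em The map $Q$.} Define
\[
Qx=r\sum_j\alpha_j(u)^2(u-R_{j+1}u).
\]
The vector $u-Qu$ is a convex combination of vectors $R_{j+1}u$ of norm less than $16\eta$. This proves the first claim of (i).

If $\|u-v\|\ge\eta$, then $u-Qu$ and $v-Qv$ differ by at most $32\|u-v\|$. If $\|u-v\|<\eta$, then $\|R_{j+1}v\|\le18\eta$ whenever $\alpha_j(u)$ or $\alpha_j(v)$ is nonzero. Moreover,
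\[
\sum_j|\alpha_j(u)^2-\alpha_j(v)^2|\le10\|u-v\|/\eta .
\]
So in this case they differ by at most $182\|u-v\|$. Now (\ref{prod}) bounds $\Lip Q$ by an absolute constant.

Each term in the definition of $Q$ is $*$-Lipschitz, by Lemma \ref{L1} and (\ref{prod}). By (\ref{supp}), only the terms with $j\le k$ occur when $n(x),n(y)\le k$. This proves (i).

{\em The map $Z$.} For $s\in\R$ and $l\in\Z$, let $h_l(s)=\cos(\pi(s-l)/2)$ if $|s-l|\le1$, and $h_l(s)=0$ otherwise. Then $h=(h_l)$ is a $\pi/2$-Lipschitz curve in the unit sphere of $\ell_2(\Z)$. Considering whether the segment between $s$ and $s'$ contains zero, one, or more integers, we find
\begin{equation}\label{helix}
0\le\langle h(s),h(s')\rangle\le\cos\Big(\frac\pi4\min(2,|s-s'|)\Big).
\end{equation}
Put $Y(x)=h(\log r)\otimes Fu$ and $Z(x)=a(u)\otimes Y(x)$. That is,
\[
Z_{(k,l,j)}(x)=a_k(u)\,h_l(\log r)\,F_ju .
\]
Both are unit vectors. Statement (ii) follows from Lemma \ref{L1} and (\ref{prod}).

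{\em The lower bound.} By (\ref{supp}), $G_\rho(x,0)=\rho(x)$. Now let $x,y\ne0$, and put
\[
p=\max\big(0,\Re\langle Y(x),Y(y)\rangle\big),\qquad\vartheta=\sqrt{1-p^2}.
\]
By (\ref{supp}), deleting the levels below $\max(n(x),n(y))$ leaves one of $a(u),a(v)$ unchanged. The other remains nonnegative. Let $\rho_0$ be the value of $\rho$ at the signal whose vector is unchanged. For some $s\ge0$,
\[
G_\rho(x,y)^2\ge\rho_0^2+s^2-2\rho_0sp\ge\rho_0^2\vartheta^2 .
\]
Hence $G_\rho(x,y)\ge\min(\rho(x),\rho(y))\,\vartheta$.

Lemma \ref{L1} gives $p\le1-\|u-v\|^2/8$, so $\|u-v\|\le3\vartheta$. By (\ref{helix}), $\vartheta\ge\frac12\min(2,\log(r/r'))$, so $1-r'/r\le2\vartheta$. Thus $\|x-y\|\le5r\vartheta$.

If $r'\ge e^{-2}r$, then $G_\rho(x,y)\ge Ar'\vartheta\ge A\|x-y\|/40$. Otherwise $\vartheta=1$, and the claim follows from $\rho(x)\ge A\|x-y\|/2$. $\Box$

\medskip
The third lemma packs the message into a single signal. Call a bounded linear operator $P$ on $H$ \emph{admissible} if there is $\phi_P\in H$ such that each $PT_a\phi$ is either zero or a shift of $\phi_P$. Every time-invariant bounded linear operator is admissible.

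\begin{lemma}\label{L3}
Let $Q,Z$ be as in Lemma \ref{L2}, let $\rho$ be a gauge, and let $g\in\G\setminus\{0\}$. Let $q$ range over $\{0\}$ or over $\Z^+$. Suppose we are given numbers $\xi_q>0$ and $c_q>0$ with $\sum_qc_q^2=1$, and finite families $\mathcal P_q$ of admissible operators with $\sum_{P\in\mathcal P_q}\|Pf\|^2=\|f\|^2$ on $H$.

Then there are finite sets $E_j\subset\Z g$, indexed by the triples $j=(i,q,P)$ with $i\in\mathcal I$ and $P\in\mathcal P_q$, such that the series
\[
\Psi x=\rho(x)\sum_jW_jZ_i(x),\qquad W_j=\frac{c_q}{\sqrt{\#E_j}}\sum_{a\in E_j}T_aP,
\]
converges in $H$ and has the following properties.
\begin{enumerate}
\item $\|\Psi x-\Psi y\|\le\|\rho(x)Z(x)-\rho(y)Z(y)\|+\xi_0\|x-y\|$.
\item Suppose that a separated set $\La$, an index $q$, and a number $\beta\ge0$ satisfy $\|T_aPf\|_\La\ge\beta\|Pf\|$ for all $a\in\Z g$, $P\in\mathcal P_q$, $f\in H$. Then
\[
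\|(Q+\Psi)x-(Q+\Psi)y\|_\La\ge\beta c_qG_\rho(x,y)-\sqrt{N_\La}\,\xi_q\|x-y\| .
\]
\end{enumerate}
\end{lemma}

{\em Proof of Lemma \ref{L3}.} Number the triples by $j=1,2,\dots$, and let $W_0$ be the identity. We first claim that, for any numbers $\gamma_j>0$, the sets $E_j$ can be chosen so that
\begin{gather}
|\langle W_jf,W_{j'}f'\rangle_\La|\le N_\La\gamma_j|f|_*|f'|_*,\qquad0\le j'<j,\label{cross}\\
\Big|\,\|W_jf\|_\La^2-\frac{c_q^2}{\#E_j}\sum_{a\in E_j}\|T_aPf\|_\La^2\Big|\le N_\La\gamma_j|f|_*^2 .\label{self}
\end{gather}
These bounds hold for all separated $\La$ at once. They also hold for the inner product of $H$, with $1$ in place of $N_\La$.

Suppose the earlier sets have been chosen, and note that the earlier $W_{j'}$ are admissible. Take $E_j=\{2^k\ell g:1\le k\le p\}$ with positive integers $p,\ell$. For $\psi\in H$, the function
\[
\varkappa(t)=\int_\G(T_t\phi_P^\#)\,\psi^\#
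\]
is bounded and vanishes at infinity. The differences $2^k-2^{k'}$, $k\ne k'$, are pairwise distinct. So for fixed $p$ and large $\ell$, both sums
\[
\sum_{a\in E_j}\varkappa(t+a),\qquad\sum_{a,a'\in E_j,\ a\ne a'}\varkappa(t+a-a')
\]
are at most $1+\sup\varkappa$ for every $t$.

Apply this with the finitely many functions $\psi=\phi_{W_{j'}}$, $j'<j$, and $\psi=\phi_P$. Let $f,f'$ be any shifts of $\phi$. By (\ref{env}), the sesquilinear forms
\[
\langle W_jf,W_{j'}f'\rangle_\La,\qquad\frac1p\sum_{a\ne a'}\langle T_aPf,T_{a'}Pf'\rangle_\La
\]
are bounded in modulus by ${\rm const}\cdot N_\La p^{-1/2}$. The constant does not depend on $p$, $\La$, or the shifts. Choose $p$ large and then $\ell$ large. Integrating over representations of general $f,f'$ gives (\ref{cross}) and (\ref{self}). The argument for the inner product of $H$ is the same, since $|f|\le f^\#$. This proves the claim.

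Choose $\delta_j>0$ with $\sum_{j\ge1}\delta_j\le\min(1,\xi_0)$, and such that for each $q$ the sum of the $\delta_j$ belonging to $q$ is at most $\xi_q^2/5$. For $x,y\in H$, put
\[
z=\rho(x)Z(x)-\rho(y)Z(y),\qquad w_j=W_jz_i,\qquad w_0=Qx-Qy .
\]
Call $j=(i,q,P)$ \emph{deep} if the level $k$ of $i$ is at least $\max(n(x),n(y))$. By Lemma \ref{L2}, $|z_i|_*$ is at most $\|x-y\|$ times a constant depending on $i$ but not on $x,y$. For deep $j$, we also have $|w_0|_*\le L_k\|x-y\|$. We can therefore fix the $\gamma_j$, independently of $x,y$, so that
\begin{align*}
|\langle w_j,w_{j'}\rangle_\La|&\le N_\La\delta_j\delta_{j'}\|x-y\|^2&&(1\le j'<j),\\
|\langle w_j,w_0\rangle_\La|&\le N_\La\delta_j\|x-y\|^2&&(j\hbox{ deep}),
\end{align*}
and so that the right side of (\ref{self}) for $f=z_i$ is at most $N_\La\delta_j^2\|x-y\|^2$.

Using the versions for the inner product of $H$, we get for every finite set $\mathcal J$ of triples
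\[
\Big\|\sum_{j\in\mathcal J}w_j\Big\|^2\le\sum_{j\in\mathcal J}c_q^2\|Pz_i\|^2+\Big(\sum_{j\in\mathcal J}\delta_j\Big)^2\|x-y\|^2 .
\]
The sum of $c_q^2\|Pz_i\|^2$ over all triples is $\|z\|^2$. This proves unconditional convergence and (i).

For (ii), let $w'$ be the sum of $w_j$ over the deep triples with the given $q$. Let $\sigma\le1$ be the sum of the corresponding $\delta_j$. Let $w''$ be the sum of all other $w_j$, including $w_0$. Then
\[
\|w'\|_\La^2\ge\beta^2c_q^2G_\rho(x,y)^2-N_\La\sigma^2\|x-y\|^2,\qquad
|\langle w',w''\rangle_\La|\le2N_\La\sigma\|x-y\|^2 .
\]
Hence $\|w'+w''\|_\La^2\ge\beta^2c_q^2G_\rho(x,y)^2-5N_\La\sigma\|x-y\|^2$. Since $5\sigma\le\xi_q^2$, statement (ii) follows. $\Box$

\medskip
{\em Proof of Theorem \ref{T1}.} Fix $\lambda\in(0,1)$ with $\lambda^{-3}\le\kappa$. Put
\[
\eta=\frac{(1-\lambda)\e}{32},\qquad\rho(x)=\lambda\e\|x\|,\qquad c_q^2=\lambda(1-\lambda)^q,\qquad\xi_q=\frac{1-\lambda}2\,\e^3c_q^3 .
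\]
For each $q\in\Z^+$, split $S$ into finitely many measurable cells of diameter at most $\e2^{-q}$. Let $\mathcal P_q$ consist of the corresponding spectral projections. Apply Lemma \ref{L3} with any $g\ne0$, and put $\Phi=\Phi_\e=Q+\Psi$. This map is time-invariant, and
\[
\|\Phi x-x\|\le(16\eta+\lambda\e+\xi_0)\|x\|\le\e\|x\|,\qquad
\Lip\Phi\le C_0+\frac{32C_0}{1-\lambda}+1 .
\]

Let $\La$ be separated, write $B=B(\La)$, and fix $N$ with $D_N=D_N(\La)>0$. Suppose that $f$ has spectrum in one cell of the $q$th partition, and let $\omega$ be a point of this cell. For $h\in I_N$,
\[
\|T_hf-e^{-i\omega\cdot h}f\|\le\sqrt d\,N\e2^{-q}\|f\| .
\]
The average of $\|T_hf\|_\La^2$ over $h\in I_N$ equals
\[
N^{-d}\int_\G|f(t)|^2\,\#\big(\La\cap(t+I_N)\big)\,dt\ge D_N\|f\|^2 .
\]
Therefore $\|f\|_\La\ge\beta\|f\|$, where $\beta=\sqrt{D_N}-\sqrt{dB}\,N\e2^{-q}$.

Suppose $\beta>0$. Put
\[
A=\lambda\e\beta c_q,\qquad\xi=\sqrt{N_\La}\,\xi_q,\qquad\Delta=\|\Phi x-\Phi y\|_\La+\xi\|x-y\| .
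\]
Let $\|x\|\ge\|y\|$. By Lemmas \ref{L2}(iii) and \ref{L3}(ii), either $\|x-y\|\le40\Delta/A$ or $\|y\|\le\Delta/A$. The same lemmas, applied to the pair $(x,0)$, give
\[
A\|x\|\le\|\Phi x\|_\La+\xi\|x\|\le\Delta+\big((1+\e)\sqrt B+\xi\big)\|y\| .
\]
In both cases, it follows that
\[
\|x-y\|\le K_0\Delta,\qquad K_0=\frac{40}A+\frac{(1+\e)\sqrt B+\xi}{A^2}.
\]
So $K(\Phi,\La)\le K_0/(1-\xi K_0)$ whenever $\xi K_0<1$.

For fixed $\e$, let $q\to\infty$. Then $\beta\to\sqrt{D_N}$ and $\xi K_0=O(c_q)\to0$. Hence $K(\Phi_\e,\La)<\infty$.

For $q=0$, let $\e\to0$. Then $\xi K_0\to0$ and $\e^2K_0\to\sqrt B/(\lambda^3D_N)$. Taking the supremum of $D_N$ completes the proof. $\Box$

\medskip
{\em Proof of Theorem \ref{T2}.} Let $\Phi$ be an $\e$-filter, and note that $\Phi0=0$.

(i) Let $a_k$ be the centres of arbitrarily large cubes missing $\La$, and let $x\ne0$. By (\ref{env}), $\|\Phi T_{a_k}x\|_\La=\|T_{a_k}\Phi x\|_\La\to0$, whereas $\|T_{a_k}x\|=\|x\|$.

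(ii) Take a unit vector $x$ and put $y=\Phi x-x$. Then $\|y\|\le\e$, $\|x-y\|\ge1-\e$, and
\[
\|\Phi x-\Phi y\|_\La=\|x+y-\Phi y\|_\La\le\|x\|_\La+\sqrt{B(\La)}\,\e^2 .
\]
Since $\La$ is not a sampling set, $\|x\|_\La$ can be made arbitrarily small. $\Box$

\medskip
{\em Proof of Theorem \ref{T3}(i).} Let $K$ be the maximum of $K(\Phi,C)$ over the cosets, and suppose that it is finite. We use only the following consequence:
\begin{equation}\label{weak}
\|x\|\le K\|\Phi x-\Phi y\|_C\quad\hbox{if $x=0$ on $C$, $y=0$ off $C$, and $\|y\|\le\e\|x\|$.}
\end{equation}

Start with a nonzero $x_1$ supported on a coset $C_1$. Given a nonzero $x_k$ supported on $C_k$, define $\alpha_k\in[0,1]$ by
\[
\|\Phi x_k-x_k\|_{C_k}^2=\alpha_k\e^2\|x_k\|^2 .
\]
By (\ref{near}), there is a coset $C_{k+1}\ne C_k$ for which $x_{k+1}=\one_{C_{k+1}}\Phi x_k$ satisfies
\[
\|x_{k+1}\|^2\le\frac{1-\alpha_k}{m-1}\,\e^2\|x_k\|^2 .
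\]
By (\ref{weak}) with $y=0$, we have $x_{k+1}\ne0$, so the construction continues.

On $C_{k+1}$ we have $\Phi x_k-\Phi x_{k+1}=x_{k+1}-\Phi x_{k+1}$. Hence (\ref{weak}) gives $\|x_k\|^2\le K^2\alpha_{k+1}\e^2\|x_{k+1}\|^2$. Therefore
\[
\frac{2\sqrt{m-1}}{K\e^2}\le2\sqrt{\alpha_{k+1}(1-\alpha_k)}\le1+\alpha_{k+1}-\alpha_k .
\]
If the left side exceeded $1$, the sequence $\alpha_k$ would be unbounded. This proves (i). For a time-invariant $\Phi$, the number $K(\Phi,C)$ is the same for all cosets, so $K_\e(\Gamma)\ge2\sqrt{m-1}\,\e^{-2}$. $\Box$

\medskip
{\em Proof of Theorems \ref{T3}(ii) and \ref{T4}(ii).} In the first case, let $\La=\Gamma'=\Gamma$. In the second, let $\Gamma'\subset\Gamma$ be a subgroup of finite index that leaves $\La$ invariant. Let $M$ be the index of $\Gamma'$ in $\Gamma$. Fix $\lambda\in(0,1)$, and put
\[
A=\lambda\sqrt{(1-\lambda)/m},\qquad\nu_0=\frac{A^4}{25M}.
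\]
Constants in $O(\cdot)$ below depend only on $\lambda,m,M$.

{\em The filter.} For $x\ne0$ and a coset $C$ of $\Gamma$, let $\nu_C(x)=\|x\|_C^2/\|x\|^2$. Let $\varphi\equiv1/2$ in the first case, and $\varphi=\min(1,\min_C\nu_C/\nu_0)$ in the second. We divide the energy of the adjustment among the cosets in the proportions
\[
\mu_C=\lambda\varphi\nu_C+\lambda(1-\varphi)\frac{1-\nu_C}{m-1}+\frac{1-\lambda}m,\qquad\sum_C\mu_C=1 .
\]
Put $\rho_C(x)=\lambda\e\|x\|\sqrt{\mu_C(x)}$ and $\rho_C(0)=0$. Since $\mu_C$ is bounded below, (\ref{prod}) shows that $\rho_C$ is a gauge with $\Lip\rho_C=O(\e)$. Also $\rho_C\ge A\e\|\cdot\|$.

Let $c$ range over representatives of the $mM$ cosets of $\Gamma'$. Apply Lemma \ref{L3} with a nonzero $g\in\Gamma'$, with the single family $\mathcal P_0=\{\one_{\Gamma'}T_{-c}\}$, and with
\[
\eta=\frac{(1-\lambda)\e}{32},\qquad\rho=M^{-1/2}\rho_\Gamma,\qquad\xi_0=\frac{(1-\lambda)\e^3}{2\sqrt{mM}} .
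\]
These operators are admissible, since $\phi$ is now the unit impulse at $0$. The sequence $\Psi x$ is supported on $\Gamma'$, and $\Psi$ commutes with shifts by $\Gamma'$. Hence
\[
\Phi=Q+\sum_cT_c\Psi T_{-c}
\]
is time-invariant. The terms of the sum have disjoint supports, so
\[
\|\Phi x-x\|\le\big(16\eta+\lambda\e+\sqrt{mM}\,\xi_0\big)\|x\|\le\e\|x\|,\qquad\Lip\Phi=O(1).
\]

On the coset $C'=c+\Gamma'$, the sequence $\Phi x$ coincides with $T_c(Q+\Psi)T_{-c}x$. Let $C=c+\Gamma$. Lemma \ref{L3}(ii), applied on $\Gamma'$ with $\beta=1$, gives
\begin{equation}\label{small}
\|\Phi x-\Phi y\|_{C'}\ge M^{-1/2}\big(G_{\rho_C}(x,y)-\e^3\|x-y\|\big).
\end{equation}
Summing squares over the $M$ cosets $C'\subset\Gamma$ gives
\begin{equation}\label{big}
\|\Phi x-\Phi y\|_\Gamma\ge G_{\rho_\Gamma}(x,y)-\e^3\|x-y\| .
\end{equation}

{\em The estimate.} Let $x\ne y$, $r=\|x\|\ge\|y\|$, and $\Delta=\|\Phi x-\Phi y\|_\La$. Both claimed coefficients are at least $1$, so we may assume $\Delta<\e^2\|x-y\|$. Then $G_{\rho_\Gamma}(x,y)\le2\e^2\|x-y\|$ by (\ref{big}). For $\e<A/80$, Lemma \ref{L2}(iii) forces
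\begin{equation}\label{ysmall}
\rho_\Gamma(y)\le\Delta+2\e^3r,\qquad\hbox{and hence}\qquad\|y\|\le4\e r/A .
\end{equation}
It follows that
\[
\|x-y\|=(1+O(\e))r,\qquad\|\Phi x-y\|_\La\le\Delta+\e\|y\|=O(\e^2)r .
\]
In particular $\|x\|_\Gamma=O(\e)r$, that is, $\nu_\Gamma(x)=O(\e^2)$. Applying (\ref{big}) to the pair $(x,0)$ gives
\[
\|y\|_\Gamma\ge\rho_\Gamma(x)-O(\e^2)r .
\]
So $y\ne0$ for small $\e$.

In the second case, every coset $C$ contains a coset $C'\subset\La$ of $\Gamma'$. Applying (\ref{small}) to $(x,0)$ gives $\|y\|_C\ge M^{-1/2}A\e r-O(\e^2)r$. Together with (\ref{ysmall}), this shows that $\nu_C(y)\ge\nu_0$ for all $C$ when $\e$ is small. Thus in this case $\varphi(y)=1$, while $\varphi(x)\le\nu_\Gamma(x)/\nu_0=O(\e^2)$.

In both cases,
\[
\Delta+2\e^3r\ge\rho_\Gamma(y)\ge\lambda^{3/2}\e\sqrt{\varphi(y)}\,\|y\|_\Gamma
\ge\lambda^3\e^2r\left(\sqrt{\frac{\varphi(y)(1-\varphi(x))}{m-1}}-O(\e)\right).
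\]
The product $\varphi(y)(1-\varphi(x))$ equals $1/4$ in the first case and $1-O(\e^2)$ in the second. Hence $\limsup_{\e\to0}\e^2K(\Phi,\La)$ is at most $2\lambda^{-3}\sqrt{m-1}$ and $\lambda^{-3}\sqrt{m-1}$, respectively. Taking $\lambda$ close to $1$ completes the proof. $\Box$

\medskip
{\em Proof of Corollary \ref{C1}.} Given $U$ and $K$, choose for each $x$ a point $\Phi x\in U$ satisfying (\ref{near}). For $x,y$ as in (\ref{weak}), we have $\|\Phi x-\Phi y\|\ge(1-\e-\e^2)\|x\|$. Since $U$ is shift-invariant, (\ref{weak}) holds for small $\e$ with the constant $K/(1-\e-\e^2)$. The proof of Theorem \ref{T3}(i) gives the lower bound.

For the upper bound, let $U$ be the range of the filter from Theorem \ref{T3}(ii), and let $\|x\|\ge\|y\|$. If $\|y\|\le\|x-y\|$, then
\[
\|\Phi x-\Phi y\|\le(1+3\e)\|x-y\|\le(1+3\e)\kappa\e^{-2}\|\Phi x-\Phi y\|_\Gamma .
\]
Otherwise, Lemma \ref{L2}(iii) and (\ref{big}) give $\|\Phi x-\Phi y\|_\Gamma\ge(A\e/40-\e^3)\|x-y\|$. Since $\Lip\Phi=O(1)$, such pairs need only a constant $O(\e^{-1})$. $\Box$

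\medskip
{\em Proof of Theorem \ref{T4}(i).} The upper bound follows from Theorem \ref{T1}, since $B(\La)=1$.

For the lower bound, let $K=K(\Phi,\La)<\infty$ and $v=\Phi\phi-\phi$, where $\phi$ is the unit impulse. For $a\notin\La$, take $x=T_a\phi$ and $y=\one_\La T_av$. Then $\Phi x=y$ on $\La$, so
\[
1\le\|x-y\|^2\le K^2\e^2\|T_av\|_\La^2 .
\]
Let $V$ be a translate of $I_N$ containing at most $DN^d$ points of $\La$. Summing over $a\in V\setminus\La$ gives
\[
(1-D)N^d\le K^2\e^2\sum_k|v(k)|^2\Big(DN^d+\#\big((I_N+k)\setminus I_N\big)\Big).
\]
Divide by $N^d$ and let $N\to\infty$. Dominated convergence and $\|v\|\le\e$ give $1-D\le K^2\e^4D$. $\Box$

\medskip
{\em Proof of Theorem \ref{T4}(iii).} The gaps are at most $m$, and there are arbitrarily long runs of gaps equal to $m$. Hence $D(\La)=1/m$, and (i) gives the upper bound.

Let $\Phi$ be an $\e$-filter. Any two-sided set $\La'$ with gaps at most $m$ agrees on each finite interval with some translate of $\La$. Passing to the limit gives $K(\Phi,\La')\le K(\Phi,\La)$.

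We use the following fact. Let $V$ be finite, let $f\in\ell_2$, and let $x_0$ vanish on $V$. Then there is $y$ supported on $V$ such that
\begin{equation}\label{brouwer}
\Phi(x_0+y)=f\ \hbox{ on }V,\qquad\|y\|\le\frac{\|f\|_V+\e\|x_0\|}{1-\e}.
\end{equation}
Indeed, the continuous map $y\mapsto\one_V\big(f+x_0+y-\Phi(x_0+y)\big)$ sends the ball of this radius in $\ell_2(V)$ into itself, and Brouwer's theorem applies.

First apply (\ref{brouwer}) with $x_0=\phi$, $V=\{-1,1\}$, and $f=0$. We obtain $x$ supported on $[-1,1]$ with
\[
x(0)=1,\qquad(\Phi x)(\pm1)=0,\qquad\|x\|\le1/(1-\e).
\]
Choose a coset $C$ of $m\Z$ with $\|\Phi x\|_{C\setminus[-1,1]}\le\e\|x\|/\sqrt m$. Take $a<-1$ and $b>1$ in $C$, and put
\[
V=\{-1,1\}\cup\big((C\cap[a,b])\setminus[-1,1]\big).
\]
Next apply (\ref{brouwer}) with $x_0=0$ and $f=\Phi x$. We obtain $y$ supported on $V$ with $\Phi y=\Phi x$ on $V$ and $\|y\|\le\e/(\sqrt m\,(1-\e)^2)$. Choose a coset $C'$ with $\|\Phi y\|_{C'\setminus[a,b]}\le\e\|y\|/\sqrt m$.

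The set $\La'=V\cup(C'\setminus[a,b])$ has gaps at most $m$. We have $\|x-y\|\ge|x(0)|=1$, and
\[
\|\Phi x-\Phi y\|_{\La'}\le\frac{\e^2}{m(1-\e)^2}+\|\Phi x\|_{\Z\setminus[a,b]} .
\]
Letting $a\to-\infty$ and $b\to\infty$ gives $K(\Phi,\La)\ge m(1-\e)^2\e^{-2}$. $\Box$

\medskip
{\em Proof of Corollary \ref{C2}.} The map $(\Phi x)|_\La\mapsto x$ is well defined and $K$-Lipschitz. Let $\mathcal R$ be its Kirszbraun extension. The observed data differ from $(\Phi x)|_\La$ by at most $\|w\|_V+\|\Phi x\|_{\La\setminus V}$. $\Box$

\medskip
{\em Proof of Theorem \ref{T5}.} (i) Closed balls in $H$ are weakly compact and weakly metrizable. For bounded sequences in $H$, weak and pointwise convergence coincide. So $\Phi$ is weakly continuous on balls.

Given $f\in H$, the map $x\mapsto f+x-\Phi x$ sends the ball of radius $\|f\|/(1-\e)$ into itself. The Schauder--Tychonoff theorem gives $x$ with $\Phi x=f$. If the samples determine the input and $f$ vanishes on $\La$, then $x=0$, and so $f=0$. If $K(\Phi,\La)<\infty$, then
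\[
\|f\|\le(1+\e)\|x\|\le(1+\e)K(\Phi,\La)\|f\|_\La .
\]

(ii) Take $a\notin\La$. By causality and $\Phi0=0$, the filter preserves the subspace of sequences vanishing before $a$. On this subspace, each output value is a continuous function of finitely many input values. The fixed point argument above gives $x$ with $\Phi x=T_a\phi$. This $x$ is nonzero, and $\Phi x$ vanishes on $\La$. $\Box$

\medskip
{\em Proof of Corollary \ref{C3}.} The map $f\mapsto(f(\tau k))_k$ identifies $H$ with $\ell_2(\Z)$, and $\|f\|^2=\tau\sum_k|f(\tau k)|^2$. Theorem \ref{T3} therefore gives the lower bound and the last statement. The upper bound follows from Theorem \ref{T1}, since $B(m\tau\Z)\le1/\tau$ and $D(m\tau\Z)=1/(m\tau)$. $\Box$

\section{Discussion and future developments}

For finite-energy signals with a fixed bounded spectrum, an arbitrarily small time-invariant adjustment reduces the density requirement for stable sampling to $D(\La)>0$. Where the adjustment is needed, its price is a noise amplification of order $\e^{-2}$. This gives a quantitative, time-invariant and multidimensional form of the approach proposed in \cite{D16}. That paper also treats recovery from one-sided samples; by Theorem \ref{T2}(i), such recovery cannot be stable in our sense.

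The following questions and limitations remain.
\begin{enumerate}
\item We do not know whether $\e^2K_\e(\La)$ converges for every $\La$. For $m\ge3$ and invariance under all real shifts, the two bounds in Corollary \ref{C3} differ.
\item The construction proves existence and is not an efficient algorithm. It uses very long delays, and Corollary \ref{C2} gives no rate for the truncation term. Theorem \ref{T5} shows that unbounded memory cannot be avoided. It would be useful to find the shortest observation window that suffices for inputs of a given duration.
\item Finite energy is essential. A time-invariant map on bounded sequences preserves the $m$-periodic ones. For $m\ge2$, their samples on $m\Z$ cannot depend continuously and injectively on the input, since $\C^m$ does not embed in $\C$. A theory for signals of positive power has to allow a recovery error.
\end{enumerate}

\begin{thebibliography}{99}
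\bibitem{BS} Y. Benyamini and Y. Sternfeld. Spheres in infinite-dimensional normed spaces are Lipschitz contractible. \emph{Proc. Amer. Math. Soc.} 88 (1983), 439--445.
\bibitem{Bl} T. Blumensath. Sampling and reconstructing signals from a union of linear subspaces. arXiv:0911.3514.
\bibitem{CSW} F. R. K. Chung, J. A. Salehi, and V. K. Wei. Optical orthogonal codes: design, analysis and applications. \emph{IEEE Trans. Inform. Theory} 35 (1989), 595--604.
\bibitem{D16} N. Dokuchaev. On sampling theorem with sparse decimated samples: exploring branching spectrum degeneracy. arXiv:1605.00414.
\bibitem{D19} N. Dokuchaev. On recoverability of discrete time signals from sparse observations. arXiv:1905.02905.
\bibitem{DH} D. L. Donoho and X. Huo. Uncertainty principles and ideal atomic decomposition. \emph{IEEE Trans. Inform. Theory} 47 (2001), 2845--2862.
\bibitem{EM} Y. C. Eldar and T. Michaeli. Beyond bandlimited sampling: nonlinearities, smoothness and sparsity. arXiv:0812.3066.
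\bibitem{FG} J. Fridrich and M. Goljan. Images with self-correcting capabilities. \emph{Proc. IEEE International Conference on Image Processing}, 1999.
\bibitem{J} F. John. Rotation and strain. \emph{Comm. Pure Appl. Math.} 14 (1961), 391--413.
\bibitem{La64} H. J. Landau. A sparse regular sequence of exponentials closed on large sets. \emph{Bull. Amer. Math. Soc.} 70 (1964), 566--569.
\bibitem{La67} H. J. Landau. Necessary density conditions for sampling and interpolation of certain entire functions. \emph{Acta Math.} 117 (1967), 37--52.
\bibitem{LD} Y. M. Lu and M. N. Do. A theory for sampling signals from a union of subspaces. \emph{IEEE Trans. Signal Process.} 56 (2008), 2334--2345.
\bibitem{OU} A. Olevskii and A. Ulanovskii. Universal sampling and interpolation of band-limited signals. \emph{Geom. Funct. Anal.} 18 (2008), 1029--1052.
\bibitem{RS} J. L. Romero and I. Shafkulovska. Stability in unlimited sampling. arXiv:2603.24425.
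\bibitem{Sh} C. E. Shannon. Communication in the presence of noise. \emph{Proc. IRE} 37 (1949), 10--21.
\bibitem{ST} Q. Sun and W.-S. Tang. Nonlinear frames and sparse reconstructions in Banach spaces. arXiv:1506.03549.
\bibitem{Ts} M. Tsukamoto. Mean dimension of the unit ball in $\ell^p$. Preprint, Kyoto University, 2007.
\end{thebibliography}
\end{document}
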